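Claude

*Autonomous unpublished manuscript*

COMPUTER SCIENCE

# Hardness of Replacing a q-Element Affine Committee by Many Decision Rules of Degree Less Than q

Let $A,B\subset\mathbb Q^n$ be finite sets, and let $m=|A\cup B|$. A sequence of $q$ affine functions is an *affine separating committee* for $A$ and $B$ if more than $q/2$ of them are positive at each point of $A$ and more than $q/2$ are negative at each point of $B$. Their coefficient vectors form a committee solution of the possibly inconsistent system

$$(\beta,a)+\beta_0>0\quad(a\in A),\qquad(\beta,b)+\beta_0<0\quad(b\in B).\tag{1}$$

**Minimum affine separating committee (MADC).** For given $A$ and $B$, construct a committee with as few elements as possible.

By (1), this is a special case of the minimum committee problem for homogeneous linear inequalities (MCLE). The following facts are known.

**Theorem 1** [1, 2]. *Disjoint sets $A$ and $B$ always have a committee with at most $m$ elements. Deciding whether three elements suffice is NP-complete.*

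A committee with at most $m$ elements is easily constructed by projecting the points onto a line. The MADC problem has no constant-factor approximation unless $P=NP$ (see [3]). For sets in general position in a fixed dimension, boosting attains the ratio $O(\sqrt{m\ln m})$ [4].

Theorem 1 leaves open the question that matters for pattern recognition. If a sample is known to have a three-element committee, can one find some reasonably short decision rule for it? We allow the answer to be much more general than a committee. A *rule of degree $d$* is an inequality $F(x)>0$, where $F$ is an explicitly given polynomial of degree at most $d$. A family of rules *distinguishes* $A$ from $B$ if some Boolean function of the rules equals 1 on $A$ and 0 on $B$.

**Replacement of a $q$-element committee by rules of degree $d$.** For sets $A$ and $B$ that are promised to have a $q$-element affine separating committee, construct a small family of rules of degree $d$ that distinguishes them.

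The closest earlier result is that of Khot and Saket [5]. Unless $NP=RP$, an intersection of two half-spaces cannot be learned, even weakly, by a function of a *constant* number of *linear* rules. Such an intersection is a three-element committee with one constant element. Ghoshal and Saket [6] proved a similar result for Boolean points. Hardness for polynomial rules was obtained in [7], but only for noisy samples. Lower bounds for arbitrary hypotheses [8, 9] rest on cryptographic assumptions and are superpolynomial only when the number of half-spaces grows. On the positive side, a function of a fixed number of half-spaces can be learned in time $2^{\tilde O(\sqrt n)}$ [10]. For two half-spaces, time $2^{O(\sqrt n)}$ is attained in [11] with hypotheses built from linear and quadratic rules.

We state our bounds in two regimes. Logarithms are to base 2.

- In the *polynomial regime*, $Q(n)=n^C$ for an arbitrary constant $C$, and "efficient" means polynomial-time.
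- In the *quasi-polynomial regime*, $Q(n)=2^{(\log n)^\kappa}$ for an arbitrary constant $1<\kappa<\log_34=1.26\ldots$, and "efficient" means quasi-polynomial-time.

In either regime, **assumption (H)** says that satisfiability has no efficient bounded-error randomized algorithm. In the polynomial regime, it is equivalent to $NP\ne RP$.

Two cases of the problem are treated.

1. The points are arbitrary integer vectors, $q\ge3$ is fixed and odd, and the rules have degree less than $q$. Under (H), a $q$-element committee cannot be weakly learned by any function of $Q(n)$ such rules. Unless $NP=RP$, it cannot be replaced in polynomial time by $m^{1-\varepsilon}$ of them. In particular, quadratic rules do not suffice for three-element committees.

2. The points belong to $\{0,1\}^n$. Here the $n$ coordinates distinguish any two disjoint sets, so the result has to concern majority voting. Under (H), one cannot efficiently find an affine committee with $Q(n)$ elements, even when three suffice.

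We begin with the first case. A polynomial $F$ *splits* a pair of points $(a,b)$ if $F(a)F(b)<0$. If a rule takes different values on the two points of each of finitely many pairs, then its polynomial, decreased by a small constant, splits all these pairs.

**Theorem 2.** *Fix an odd $q\ge3$ and either regime. There is an efficient deterministic algorithm that transforms a Boolean formula into a number $n$, not less than the length of the formula, and vectors $e,p_1,\ldots,p_R\in\mathbb Z^n$ with entries less than $2^n$ in absolute value, with the following properties.*

(i) *If the formula is satisfiable, then there are linear forms $f_1,\ldots,f_q$ with coefficients in $[0,1]$ and $f_k(e)=1$ such that, for each $i$, one of the numbers $f_k(p_i)$ is zero, $(q-1)/2$ of them are at least $2$, and the others are at most $-2$. Thus, these forms are a committee for $A=\{p_i+e\}$ and $B=\{p_i-e\}$.*

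(ii) *If the formula is unsatisfiable, then every real polynomial of degree less than $q$ splits at most $R/Q(n)$ of the pairs $(p_i+e,\,p_i-e)$.*

**Corollary 1.** *Fix an odd $q\ge3$ and assume* (H). *Then no efficient algorithm learns $q$-element affine committees from random examples, under every distribution on integer points with $O(n)$-bit coordinates, to accuracy $1/2+1/Q(n)$ with probability $2/3$, using as its hypothesis a Boolean function of at most $Q(n)$ rules of degree less than $q$.*

A polynomial-time learner can output only polynomially many rules. For such a learner, therefore, the restriction on the number of rules can be dropped.

**Corollary 2.** *Fix an odd $q\ge3$ and $\varepsilon>0$. Unless $NP=RP$, no polynomial-time algorithm replaces every $q$-element committee by at most $m^{1-\varepsilon}$ rules of degree less than $q$. In particular, under the same assumption, a committee with $m^{1-\varepsilon}$ elements cannot be found in polynomial time for MADC or MCLE instances whose optimum is at most three.*

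The proof of Theorem 2 is based on five lemmas. The first four construct low-degree colorings of the set of assignments. For an unsatisfiable formula, a solution of the linearized constraints almost never misses a color. The fifth lemma passes from linear functionals to polynomials. We start from the following case of the PCP theorem of Dinur, Fischer, Kindler, Raz, and Safra.

**Theorem 3** [12]. *There are a constant $k_0$ and a polynomial-time reduction that maps a formula to a system of $\nu$ equations over a finite field $\mathbb F$, where $\log|\mathbb F|=\Theta(\sqrt{\log\nu})$ and each equation involves at most $k_0$ variables. If the formula is satisfiable, then so is the system. Otherwise, no assignment satisfies more than a fraction $2/|\mathbb F|$ of the equations.*

By padding, we assume that $\nu$ is sufficiently large and at least the length of the formula. Encode each variable by $b=\lceil\log|\mathbb F|\rceil$ bits, and let $\Omega$ be the set of all assignments of zeros and ones to these bits. A *pattern* on a set of bits is an assignment to them. We identify it with its indicator function on $\Omega$. A pattern on the bits of an equation is *forbidden* if it does not encode a solution of that equation.

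Put $\theta=2|\mathbb F|^{-1/2}$. On the set of equations, take an explicit regular expander of degree $\theta^{-O(1)}$ whose nontrivial normalized eigenvalues are at most $\theta$ in absolute value. Consider all walks with $l=\lceil(\log\nu)/b\rceil$ vertices. There are $\nu^{O(1)}$ of them. By the standard estimate for expander walks [13], any set of at most $\theta\nu$ vertices contains at most a fraction

$$(2\theta)^l\le\nu^{-1/3}\tag{2}$$

of these walks.

The *window* of a walk is the set of bits in its equations. It has size $O(\log\nu)$. Let $N=\nu^{O(1)}$ be the sum, over all walks, of the number of patterns on the window. Let $\mathcal H_d$ be the real span of the monomials whose bits lie in a union of at most $d$ windows. Then $\mathcal H_0$ consists of the constants, and

$$\dim\mathcal H_d\le N^d,\qquad \mathcal H_d\mathcal H_{d'}\subseteq\mathcal H_{d+d'}.$$

A linear functional $L$ on $\mathbb R^\Omega$ is *$r$-admissible* if $L(1)\ne0$ and $L(\varphi w)=0$ for all forbidden patterns $\varphi$ and all $w\in\mathcal H_r$. A function $u$ is *$r$-visible* for $L$ if $L(uw)\ne0$ for some $w\in\mathcal H_r$. We repeatedly use the following observation. If $L$ is $(r+d)$-admissible, $u\in\mathcal H_d$, and $L(u)\ne0$, then $x\mapsto L(ux)$ is $r$-admissible.

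A *table* is a list of functions $\Omega\to\{0,1,-1\}$ exactly one of which is nonzero at each point. Put

$$K=\lfloor|\mathbb F|^{1/(2k_0)}\rfloor=2^{\Theta(\sqrt{\log N})}.$$

A random table has *type* $(d,r,\eta)$ if its entries lie in $\mathcal H_d$ and, for every $r$-admissible $L$, at least $K$ entries are $r$-visible with probability at least $1-\eta$.

In Lemmas 1–5, the formula is assumed to be unsatisfiable. The constructions themselves do not use this assumption. The first argument follows the list decoding of linearized constraints in [14].

**Lemma 1.** *For some absolute constant $\gamma>0$, the list of all patterns on the window of a random walk has type $(1,1,N^{-\gamma}/2)$.*

**Proof.** Fix a 1-admissible $L$. Call an equation *thin* if fewer than $K$ patterns on its bits are 1-visible. For each variable, form the list of its 1-visible values. This list is nonempty, since the indicators of all values sum to 1. Every value in it extends to a 1-visible pattern on any equation containing the variable. Hence, the variables of a thin equation have lists of length less than $K$.

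Each equation has a pattern $\chi$ with $L(\chi)\ne0$. This pattern is not forbidden, and the multiplier $\chi\in\mathcal H_1$ shows that all its values belong to the lists. Independent random choices from the lists therefore satisfy each thin equation with probability at least $K^{-k_0}$. By Theorem 3, the fraction of thin equations is at most $2K^{k_0}/|\mathbb F|\le\theta$.

If a walk contains an equation that is not thin, then $K$ visible patterns on that equation extend to $K$ distinct 1-visible patterns on the window. It remains to apply (2). ∎

Let $(u_a)$ and $(v_a)$ be independent copies of a random table of type $(d,r,\eta)$. Independently, choose two sign vectors $\sigma$ and $\tau$ from a distribution under which any $K$ coordinates take any prescribed values with probability at most $\eta^2/2$. Put

$$u=\sum_a\sigma_au_a,\qquad v=\sum_a\tau_av_a,\qquad s_\pm=\frac{u\pm v}{2}.$$

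Since $u$ and $v$ take the values $\pm1$, the pair $(s_+,s_-)$ is a table. We call it a *switch*. It depends on two tables, yet its entries remain in $\mathcal H_d$. The same device underlies Ambainis's function [15]. Its iteration below is in the spirit of Nisan and Wigderson's separation of rank from communication complexity [16].

**Lemma 2.** *Let $L$ be $r$-admissible. At least one of $s_+,s_-$ is always $(r+2d)$-visible. Both are $(r+2d)$-visible with probability at least $1-2\eta^2$.*

**Proof.** The first assertion follows from $s_+^2+s_-^2=1$.

With probability at least $1-\eta^2$, one of the two tables has $K$ entries that are $r$-visible. Fix such a pair of tables. By symmetry, suppose that $L(u_aw_a)\ne0$ for $K$ indices $a$, where $w_a\in\mathcal H_r$. Fix $\tau$ as well. Since $uu_a^2=\sigma_au_a$, we have

$$2L(s_\pm u_a^2w_a)=\sigma_aL(u_aw_a)\pm L(vu_a^2w_a).$$

If $s_+$ is not $(r+2d)$-visible, these equalities prescribe $K$ coordinates of $\sigma$. This has probability at most $\eta^2/2$. The same holds for $s_-$. ∎

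**Lemma 3.** *If $\eta\le1/2$, then ten independent tables of type $(d,r,\eta)$ and six sign vectors yield a table of type $(3d,\,3r+6d,\,8\eta^4)$.*

**Proof.** Take a switch and two further independent tables $W^+,W^-$ of some type $(d',r',\eta')$. Multiply the entries of $W^+$ by $s_+$ and those of $W^-$ by $s_-$. Together, the products form a table. We claim that it has type

$$(d+d',\ r'+r+3d,\ 2\eta^2\eta'+\eta'^2).\tag{3}$$

Let $L$ be $(r'+r+3d)$-admissible, and fix the switch. For each visible entry $s_\pm$, choose $w_\pm\in\mathcal H_{r+2d}$ with $L(s_\pm w_\pm)\ne0$. The functional $x\mapsto L(s_\pm w_\pm x)$ is $r'$-admissible and does not depend on $W^+$ or $W^-$. If $K$ entries of $W^\pm$ are $r'$-visible for it, then the corresponding products are $(r'+r+2d)$-visible for $L$. The probability of failure is thus at most $\eta'^2$ when both entries of the switch are visible, and at most $\eta'$ otherwise. Lemma 2 gives (3).

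Apply this operation first to the original tables. The result has type $(2d,\,2r+3d,\,2\eta^2)$. Applying it to two copies of this result proves the lemma. ∎

Apply Lemma 3 to the table of Lemma 1 $t$ times, where $1\le t=O(\log\log N)$. From now on, put

$$\eta=N^{-\gamma4^t}.$$

We obtain a table of type $(3^t,\,(2t+1)3^t,\,\eta/2)$ with at most $4^tN$ entries. The essential point is that $\log(1/\eta)$ grows faster than both degree parameters.

For the sign vectors, we use the small-bias spaces of Naor and Naor [17]. For length $j$ and bias $\zeta$, such a space is constructible in time $(j/\zeta)^{O(1)}$, and any $K$ coordinates take prescribed values with probability at most $2^{-K}+\zeta$. Since $K$ exceeds every fixed power of $\log N$, the choice $\zeta=\eta^2/16$ serves at all stages. Thus, the tables and the switches made from them are uniformly distributed over lists that can be computed in time $N^{2^{O(t)}}$.

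In what follows, constants may depend on $q$. Put $D=q(2t+4)3^t$, and write $\mathbb N_q=\{1,\ldots,q\}$.

**Lemma 4.** *There is a random coloring $c\colon\Omega\to\mathbb N_q$ such that all indicators $[c=i]$ lie in $\mathcal H_D$ and, for every $D$-admissible $L$ and every $i$, the function $[c=i]$ is $D$-visible with probability at least $1-\eta$.*

**Proof.** Take $q-1$ independent switches made from the last table. Let $c(\omega)-1$ be the number of switches with $s_+(\omega)\ne0$.

Select the entry $s_+$ in the first $i-1$ switches and $s_-$ in the others. Apply Lemma 2 to the switches in turn. At each step, replace the current functional $L'$ by $x\mapsto L'(swx)$, where $s$ is the selected entry and $w$ witnesses its visibility. Each factor $sw$ lies in $\mathcal H_{D/q}$, so the admissibility required by Lemma 2 is preserved.

All steps succeed except with probability at most $(q-1)\eta^2/2\le\eta$. The product $y$ of the factors then lies in $\mathcal H_D$ and satisfies $L(y)\ne0$ and $[c=i]y=y$. ∎

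We now define the space containing the sample. Put

$$G=(q+2)D,\qquad\Delta=qG,\qquad E_h=(q-h)G\quad(h\in\mathbb N_q).$$

Let $V$ be the quotient of $\mathcal H_\Delta$ by the span of the functions $\varphi w$, where $\varphi$ is forbidden and $w\in\mathcal H_{\Delta-1}$. This is a form of the folding used in [5]. We use the same letter for a function and its image in $V$, and we fix an arbitrary linear extension of the quotient map to $\mathbb R^\Omega$. The sample will lie in $V^q$, with $e=(1,\ldots,1)$.

Take independent colorings $c_1,\ldots,c_{q-1}$ from Lemma 4. At each $\omega\in\Omega$, select distinct indices $\pi_1(\omega),\ldots,\pi_{q-1}(\omega)$ in succession. Set $\pi_h(\omega)=c_h(\omega)$ if that index has not yet been selected, and take the least unselected index otherwise. Define

$$S_{i,h}=[\pi_h=i]\,\mathcal H_{E_h}\quad(h<q),\qquad S_{i,q}=\mathcal H_0,$$

$$T_i=\sum_{h<q}S_{i,h},\qquad T=T_1\times\cdots\times T_q\subseteq V^q.$$

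We call $h$ the *level* of $S_{i,h}$. This space does not depend on colorings with index greater than $h$, and

$$S_{i,h}\subseteq\mathcal H_{E_h+qD}.\tag{4}$$

If $c_h(\omega)=i$, then exactly one of $\pi_1(\omega),\ldots,\pi_h(\omega)$ equals $i$. As the numbers $E_h$ decrease, it follows that, for $h<q$,

$$y\in\mathcal H_{E_h},\quad y=[c_h=i]\,y\quad\Longrightarrow\quad y=\sum_{h'\le h}[\pi_{h'}=i]\,y\in T_i.\tag{5}$$

**Lemma 5.** *For every polynomial $F$ of degree less than $q$ on $V^q$, the probability that $F$ vanishes identically on $T$ but not on $T+\mathbb Re$ is $O(\eta)$.*

**Proof.** Decompose $F$ into components homogeneous in each of the $q$ copies of $V$, and polarize them. Each component gives a multilinear form $\Lambda$ with $k<q$ arguments, taken from copies $i_1,\ldots,i_k$. Since $T$ is a product of subspaces, $F$ vanishes on $T$ if and only if each such $\Lambda$ vanishes on $T_{i_1}\times\cdots\times T_{i_k}$.

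If the event in question occurs, then some $\Lambda$ vanishes on this product but not on

$$S_{i_1,h_1}\times\cdots\times S_{i_k,h_k},\tag{6}$$

where at least one level $h_j$ equals $q$. There are $O(1)$ choices of $\Lambda$ and of the levels, so it suffices to consider one of them.

For $x=0,\ldots,q$, put $\psi(x)=|\{j:h_j\le x\}|-x$. Let $h-1$ be the largest point at which $\psi$ attains its maximum. We have $h\le q$, because $\psi(0)=0>k-q=\psi(q)$. For $x\ge h$, the inequality $\psi(x)<\psi(h-1)$ gives

$$|\{j:h\le h_j\le x\}|\le x-h.$$

Call the arguments of level less than $h$ *fixed* and the others *movable*. If the movable arguments are ordered by level, then the $j$th of them has level at least $h+j$. In particular, $h+j-1<q$.

Condition on $c_1,\ldots,c_{h-1}$. This determines the spaces of the fixed arguments. By (4), $\Lambda$ can be nonzero on (6) only if it has a nonzero value with the fixed arguments in their spaces and with the $j$th movable argument equal to some

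$$x_j\in\mathcal H_{E_{h+j}+qD}.$$

This condition does not involve the remaining colorings. If it holds, choose such arguments before those colorings are drawn.

We replace the movable arguments one at a time, keeping the value of $\Lambda$ nonzero. At step $j$, let $L(x)$ be the value obtained by substituting $x_jx$ for $x_j$, with the other arguments at their current values. Then $L(1)\ne0$. Since $x_j\mathcal H_D\subseteq\mathcal H_{\Delta-1}$, the definition of $V$ shows that $L$ is $D$-admissible. It depends only on the colorings preceding $c_{h+j-1}$.

Let $i$ be the copy of $V$ to which this argument belongs. By Lemma 4, with probability at least $1-\eta$ there is a $w\in\mathcal H_D$ such that $x_j$ can be replaced by

$$y_j=x_j\,[c_{h+j-1}=i]\,w\in\mathcal H_{E_{h+j}+(q+2)D}=\mathcal H_{E_{h+j-1}}.$$

By (5), $y_j\in T_i$. The fixed arguments have level less than $q$, so they already lie in the required spaces. Hence, with conditional probability at least $1-q\eta$, the form $\Lambda$ does not vanish on $T_{i_1}\times\cdots\times T_{i_k}$. ∎

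**Proof of Theorem 2.** Put $H=N^\Delta$. For each $i\in\mathbb N_q$, each $h<q$, and each monomial $w$ of $\mathcal H_{E_h}$, consider the vector in $V^q$ whose $i$th component is $(-1)^h[\pi_h=i]w$ and whose other components are zero. These vectors $z_1,\ldots,z_J$, where $J\le q^2H$, span $T$. Define

$$\alpha_j=\sum_{k=0}^{q-1}(jqJ^q)^k,\qquad p=\sum_{j=1}^J\rho^{\alpha_j}z_j,$$

where $\rho$ is a random integer between 1 and $\lceil q\alpha_J/\eta\rceil$. Let $p_1,\ldots,p_R$ list the values of $p$ over all outcomes of the colorings and of $\rho$.

Write a sum of fewer than $q$ numbers $\alpha_j$ in base $qJ^q$. Its digits give the number of summands and the first $q-1$ power sums of their indices, so they determine the indices. Consequently, if $\deg F<q$ and $F$ does not vanish on $T$, then $F(p)$ is a nonzero polynomial in $\rho$ of degree less than $q\alpha_J$. Together with Lemma 5, this shows that, for an unsatisfiable formula,

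$$\Pr_i\bigl\{F(p_i)=0,\ \text{but }F\not\equiv0\text{ on }p_i+\mathbb Re\bigr\}=O(\eta).\tag{7}$$

Use Gaussian elimination to choose a basis of $V$ consisting of monomials. Multiply the coordinates of $e$ and of all $p_i$ by a common positive denominator of the quotient map. The resulting integers have $H^{O(1)}$ bits, with an exponent depending only on $q$.

Suppose first that the formula is satisfiable, and let $\omega$ encode a solution of the system. Evaluation at $\omega$ is well defined on $V$. Let $f_k$ evaluate the $k$th component. In our coordinates, its coefficients lie in $[0,1]$, and $f_k(e)=1$. If $k=\pi_h(\omega)$, then $(-1)^hf_k(p)\ge1$, because all monomials are nonnegative and the monomial 1 occurs. For the single remaining index, $f_k(p)=0$. Thus, (i) holds after the $p_i$ are multiplied by any integer $\Gamma\ge2$.

Now suppose that the formula is unsatisfiable. We pass from exact zeros to sign changes on close pairs of points, a device familiar from Megiddo's work [18]. Let $M=H^{O(1)}$ be the dimension of the space of polynomials of degree less than $q$ on $V^q$. Write

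$$F(p_i+xe)=\sum_{j=0}^{q-1}\lambda_{ij}(F)x^j.$$

Each $\lambda_{ij}$ is an integer linear form in the $M$ coefficients of $F$. Let $Y$ bound the absolute values of the entries of these forms, and put $\Gamma=4M\cdot M!\,Y^M$. Both $Y$ and $\Gamma$ have $H^{O(1)}$ bits.

Fix $F$, and let $I$ be the set of indices $i$ for which $F$ splits the pair $p_i\pm e/\Gamma$. For $i\in I$, the polynomial $F(p_i+xe)$ is nonconstant and has a root with $|x|<1/\Gamma$. Therefore,

$$\mu_i:=\max_{j\ge1}|\lambda_{ij}(F)|>0,\qquad|\lambda_{i0}(F)|\le2\mu_i/\Gamma.\tag{8}$$

Let $W_i$ be the span of the forms $\lambda_{i'0}$ with $i'\in I$ and $\mu_{i'}\le\mu_i$. Then $\lambda_{i0}\in W_i$. If every $\lambda_{ij}$ belonged to $W_i$, Cramer's rule would express each of them through at most $M$ of the spanning forms, with coefficients at most $M!\,Y^M$ in absolute value. By (8), this would give $\mu_i\le\mu_i/2$. Hence, some $\lambda_{ij}$ lies outside $W_i$.

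The spaces $W_i$ form a chain, so there are at most $M+1$ distinct ones. For each such space $W$, choose a polynomial that is annihilated by $W$ and by none of the finitely many forms $\lambda_{ij}\notin W$. For this polynomial, every $i\in I$ with $W_i=W$ satisfies the condition in (7). It follows that $|I|/R=O(M\eta)$.

Replace each $p_i$ by $\Gamma p_i$. Rescaling the argument of $F$ gives the same bound for the pairs $p_i\pm e$. Append zero coordinates to reach a dimension $n=H^{O(1)}$ so large that all entries are less than $2^n$ in absolute value and the fraction of split pairs is at most $n\eta$. Then

$$\log n=O(t3^t\log N),\qquad\log(1/\eta)=\gamma4^t\log N,$$

and the whole construction takes time $N^{2^{O(t)}}$.

In the polynomial regime, a sufficiently large constant $t$ gives $n\eta\le1/Q(n)$. In the quasi-polynomial regime, $3^\kappa<4$, so the same inequality holds when $t$ is a sufficiently large constant multiple of $\log\log N$. ∎

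**Proof of Corollary 1.** Apply Theorem 2 with a larger constant $C$ or $\kappa$, so that the fraction in (ii) is at most $1/Q(n)^2$. Run the learner, within its time bound, on the uniform distribution over the $2R$ labeled points.

If the formula is satisfiable, then with probability at least $2/3$ the hypothesis classifies both points correctly in at least a fraction $2/Q(n)$ of the pairs. One of its rules then takes different values on the two points in at least a fraction $2/Q(n)^2$ of the pairs. This condition can be checked efficiently, and it never holds for an unsatisfiable formula. ∎

**Proof of Corollary 2.** Take an integer $C>q/\varepsilon$, and put $s=n^C$. Apply Theorem 2 with $Q(n)=s^2$, and draw $s$ pairs independently. If the formula is satisfiable, their points have a $q$-element committee.

Suppose that it is unsatisfiable. Let $M\le n^q$ now be the dimension of the space of polynomials of degree less than $q$ in $n$ variables. Let $F$ split some of the sampled pairs. The conditions $F'(x)\operatorname{sgn}F(x)\ge1$, taken over the points of those pairs, define a nonempty polyhedron of polynomials $F'$. A minimal face of it is an affine space given by at most $M$ equations $F'(x)=\pm1$. The point of least norm in this space splits the same pairs.

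There are at most $(4s+1)^M$ ways to specify such equations by signs and positions in the sample. For each of them, the polynomial of least norm is independent of the other sampled pairs. It splits at least $2M$ of those pairs with probability at most $(s\cdot s^{-2})^{2M}$. Thus, with probability at least $1-((4s+1)/s^2)^M>2/3$, no polynomial splits $3M$ sampled pairs.

In that case, a distinguishing family needs more than $s/(3M)>(2s)^{1-\varepsilon}\ge m^{1-\varepsilon}$ rules. Since the output of a replacement algorithm can be checked in polynomial time, such an algorithm would give $NP\subseteq BPP$, and hence $NP=RP$. The assertion about MCLE follows by passing to system (1). ∎

We turn to the second case. It is observed in [1] that the exact problem remains NP-hard for points with coordinates in $\{-1,0,1\}$. The next theorem shows that Boolean coordinates do not help with approximation either.

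**Theorem 4.** *In either regime, assume* (H). *Then no efficient algorithm, given sets $A,B\subseteq\{0,1\}^n$ that have a three-element affine separating committee, finds an affine separating committee with at most $Q(n)$ elements.*

The proof uses the discriminator argument of [19] and the two-party view of threshold gates from [20].

**Proof.** Apply Theorem 2 with $q=3$. In this proof, $\delta$ denotes a bound on the fraction in (ii), with $1/\delta$ an integer. It will be chosen below. Put

$$Y=n2^n,\qquad G_0=Y/\delta,\qquad G_1=2nG_0,\qquad G_2=G_1/\delta.$$

Choose $i\in\{1,\ldots,R\}$, $j\in\{G_2,\ldots,2G_2-1\}$, and $\xi\in\{0,\ldots,G_0-1\}^n$ independently and uniformly. Define

$$v_\pm=jp_i+\xi\pm G_1e.$$

In the satisfiable case, $|f_k(\xi)|\le G_1/2$. Property (i) therefore shows that the forms $f_1,f_2,f_3$ are a committee separating all values of $v_+$ from all values of $v_-$.

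In the unsatisfiable case, we claim that every character $\chi(v)=\exp(2\pi\sqrt{-1}\,(\lambda,v))$, with $\lambda\in[-1/2,1/2]^n$, satisfies

$$|\mathbb E\chi(v_+)-\mathbb E\chi(v_-)|\le9\delta.\tag{9}$$

The left-hand side is at most

$$\min\{2,\,4\pi G_1|(\lambda,e)|\}\cdot|\mathbb E\chi(\xi)|\cdot\mathbb E_i|\mathbb E_j\chi(jp_i)|.$$

For $0<|x|\le1/2$, the mean of $\exp(2\pi\sqrt{-1}\,jx)$ over $g$ consecutive integers $j$ has modulus at most $1/(2g|x|)$. If $\|\lambda\|_\infty\ge1/(2Y)$, the middle factor is therefore at most $\delta$.

Otherwise, $|(\lambda,p_i)|\le1/2$ for all $i$, and we may assume that $(\lambda,e)\ne0$. By (ii), we have $|(\lambda,p_i)|\ge|(\lambda,e)|$ for all but a fraction $\delta$ of the indices. The whole expression is then at most $2\pi G_1/G_2+2\delta<9\delta$. This proves (9).

Next, choose $l=O(n)$ so that $Z=2^l\ge\|v_\pm\|_1/\delta$ for all outcomes. Take $z$ uniformly from $\{0,\ldots,Z-1\}^n$ and put $x=z+v_\pm$. With probability at most $\delta$, the point $x$ falls outside this box. In that event, replace $z$ by any point for which both $z$ and $z+v_\pm$ lie in the box. The Boolean example consists of the $n'=2nl$ binary digits of $x$ and $z$. Since $v_\pm=x-z$ is linear in these digits, a satisfiable formula yields a three-element committee for all examples.

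For an unsatisfiable formula, first consider instead the pair $(x,z)$ with $x=z+v_\pm\bmod Z$. By (9) and Parseval's identity, the probabilities of a rectangle $X\times X'$ under the two signs differ by at most

$$9\delta\sqrt{|X||X'|}\,/Z^n.\tag{10}$$

A strict linear inequality in the digits has the form $F(x)>F'(z)$. Replace the values of $F$ and $F'$ by their ranks among all these values. The ranks are $(nl+1)$-bit integers. The inequality holds exactly when, at the first position where the ranks differ, their bits are 1 and 0, respectively.

For a fixed position, this event is a union of rectangles, one for each common prefix. Their first sides are pairwise disjoint, and so are their second sides. By the Cauchy–Schwarz inequality, the bounds (10) for these rectangles sum to at most $9\delta$. Returning to the actual examples, the probabilities of any open half-space under the two signs differ by at most

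$$9(nl+1)\delta+2\delta\le10n'\delta.$$

Since $n'=O(n^2)$, the constant $C$ or $\kappa$ in Theorem 2 can be chosen so that $10n'\delta\le1/(2Q(n'))$.

Draw $\lceil n'Q(n')\rceil^3$ examples of each sign to form $A$ and $B$. By the Vapnik–Chervonenkis inequality [21], with probability at least $2/3$ the frequencies of every open half-space in the two samples differ by less than $1/Q(n')$.

On the other hand, a committee with $k$ elements casts at least $(k+1)/2$ correct votes at each point. By averaging, for one of its elements $f$, the frequency of $\{f>0\}$ in the first sample exceeds that in the second by at least $1/k$. Hence, $k>Q(n')$. An algorithm as in the theorem would thus decide satisfiability efficiently with bounded error. ∎

**Remark 1.** The signs $(-1)^h$ and the oddness of $q$ were used only to verify (i). If all these signs are replaced by $+1$, then one of the numbers $f_k(p_i)$ is zero and all the others are at least 2. Corollary 1 and the first assertion of Corollary 2 therefore also hold for intersections of $q$ half-spaces, for every $q\ge2$. Likewise, Theorem 4 holds for sets separated by an intersection of two half-spaces.

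**Remark 2.** For the instances of Theorem 2, the bound on the degree is exact. In the satisfiable case, the polynomial $f_1\cdots f_q$ has one sign on $A$ and the opposite sign on $B$, and a polynomial of degree $q$ with this property can be found by linear programming. We do not know whether three-element committees remain hard for rules of every fixed degree. Our construction also makes essential use of very small margins, so it says nothing about committees with an inverse-polynomial margin.
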